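# On Early Recovery and Expressive Completeness in Logic Program Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature such as strong negation can be added to a semantics for answer-set program updates either directly or by a syntactic transformation. We determine exactly what a broad class of transformations can achieve. They work rule by rule, turn each update into one update, and may use auxiliary atoms and fixed initial and final programs. The target is any *regular* semantics for finite propositional programs, that is, one satisfying six basic properties.

We prove that regular semantics have exactly two levels of expressive power. Consider the update behaviours, over finitely many rules, that ignore empty updates. If dividing an update into two consecutive ones can ever lose a model, then the semantics is *expressively complete*: it defines precisely those behaviours that depend only on the order in which rules were last asserted. Otherwise it defines precisely those among them that never lose a model in this way. The same classification, restricted to NP, holds for polynomial-time transformations that are given a bound on the number and length of rules.

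The refined semantics lies on the lower level, while early recovery together with causal rejection forces the upper one. Hence no such transformation can add strong negation with early recovery to the refined semantics while retaining causal rejection and fact update.

## 1 Introduction

Many semantics have been proposed for updating answer-set programs (Leite and Pereira 1997; Alferes et al. 2000; Eiter et al. 2002; Alferes et al. 2005; Banti et al. 2005). They are usually compared by the principles they satisfy. Such comparisons do not tell us whether a new semantics can express something that an old one cannot, or whether it only abbreviates an encoding.

The question is pressing for strong negation. In a single program, strong negation can be compiled away (Gelfond and Lifschitz 1991). Two transformations were proposed to do the same for updates (Alferes and Pereira 1996; Leite 2003). Slota, Baláž and Leite (2014) showed that both misbehave. They introduced the *early recovery principle* and extended the refined semantics of Alferes et al. (2005) with direct support for strong negation. Their work leaves open whether a better transformation exists, and whether the next feature will require yet another semantics.

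We answer both questions by characterising the update behaviours that a transformation can define. The deciding property appears in a variation of their faulty sensor example.

**Example 1.1 (Simultaneous readings).** Two sensors report $p$ and $\neg p$ at the same time, and the report of $p$ is later withdrawn:
$$\langle\{p.,\ \neg p.\},\ \{{\sim}p.\}\rangle .$$
Early recovery demands a model. Since no later rule overrides $\neg p$, the expected model is $\{\neg p\}$. Now let $\neg p$ arrive a moment before $p$:
$$\langle\{\neg p.\},\ \{p.\},\ \{{\sim}p.\}\rangle .$$
Here $p$ overrides $\neg p$ and is then withdrawn, so the only model is $\emptyset$. Dividing the first program into two has lost a model.

Call a semantics *serialisable* if such a loss never occurs. We show that, for a regular semantics, a single failure of serialisability is enough to simulate every other regular semantics on any finite set of rules. Our results concern the transformations described in the abstract and defined in Sect. 3:

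- We characterise, for every regular semantics, the finite update schemes immune to empty updates that are definable in it. The answer depends only on whether the semantics is serialisable (Theorem 3.4).
- We show that early recovery, causal rejection and fact update together exclude serialisability, and we classify five existing semantics (Theorems 3.6 and 3.7).
- We show that keeping each update as one update is essential. With two steps per update, strong negation can be eliminated from the extended refined semantics with linear overhead (Theorem 3.8).
- We prove a polynomial-time version of the characterisation and unconditional bounds on the size of transformations. For one family of schemes on $N$ facts, the extended refined semantics needs $O(\log N)$ rules per fact, whereas the refined semantics needs $N-1$ for some fact (Sect. 4).

Comparing nonmonotonic formalisms by modular translations is a well-established method in the static setting (Gottlob 1995; Janhunen 2006). So is the use of stable models to guess and check NP certificates (Schlipf 1995). For updates, Alferes et al. (2000) and Eiter et al. (2002) compile a sequence into one program by indexing atoms with time points. Our transformations have no access to time points, so the target semantics must keep track of time. Slota and Leite (2013; 2017) condense sequences into programs of a richer language, and capture belief update operators by varying the update operator. Here the target semantics is fixed.

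Sect. 2 recalls the semantics that we study. Sect. 3 contains the dichotomy and its consequences, Sect. 4 deals with size, and Sect. 5 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Logic Programs

Fix a countably infinite set of atoms. An *objective literal* $l$ is an atom $p$ or its strong negation $\neg p$. A *literal* is an objective literal $l$ or a *default literal* ${\sim}l$. Double negations of the same kind cancel. The literals $p,\neg p,{\sim}p,{\sim}\neg p$ are said to be *over* $p$. The literals *in conflict* with a given one are
$$\overline{l}=\{{\sim}l,\neg l\},\qquad \overline{{\sim}l}=\{l\}.$$

A *rule* $\pi$ has a literal $H_\pi$ as its head and a finite set $B_\pi$ of literals as its body. A *fact* has an empty body. A *program* is a finite set of rules. It is *normal* if it contains no $\neg$ and all its heads are atoms. We consider three languages:

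- the *default language* has no $\neg$;
- the *strong language* has no default literals in heads;
- the *full language* is unrestricted.

An *interpretation* $J$ is a set of objective literals that contains no pair $p,\neg p$. In the default language it is a set of atoms. Put $J^*=J\cup\{{\sim}l\mid l\notin J\}$. A rule $\pi$ is *applicable* if $B_\pi\subseteq J^*$, and *violated* if moreover $H_\pi\notin J^*$. The interpretation $J$ is a *stable model* of $P$ if
$$J^*=\mathrm{least}(P\cup\mathrm{def}(J)),$$
where $\mathrm{def}(J)=\{{\sim}l.\mid l\notin J\}$ and $\mathrm{least}$ is the least model with literals read as atoms.

### 2.2 Rule Updates

A *dynamic logic program* (DLP) is a nonempty finite sequence $\mathbf Q=\langle Q_i\rangle_{i<n}$ of programs. Juxtaposition denotes concatenation of sequences. A *rule update semantics* $T$ assigns a set $[\![\mathbf Q]\!]_T$ of interpretations to every DLP in one of the three languages. In the next two definitions, occurrences of a rule in different components are treated separately.

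**Definition 2.1 (Semantics with one negation in heads).** Let $J$ be an interpretation.

- **JU** (default language; Leite and Pereira 1997). A rule $\pi\in Q_i$ is rejected if some applicable $\sigma\in Q_j$ with $j>i$ has head ${\sim}H_\pi$. Then $J$ is a model if it is a stable model of the unrejected rules.
- **UA** (strong language; Eiter et al. 2002, Theorem 4). An applicable rule $\pi\in Q_i$ is rejected if some applicable, unrejected $\sigma\in Q_j$ with $j>i$ has head $\neg H_\pi$. Then $J$ is a model if it is a stable model of the unrejected rules.
- **RD**, the refined semantics (default language; Alferes et al. 2005). Rejection is as for JU, but with $j\ge i$. Then $J$ is a model if $J^*$ is the least model of the unrejected rules together with the facts ${\sim}l.$ for which no applicable rule has head $l$.

**Definition 2.2 (Extended semantics; Slota, Baláž and Leite 2014).** Both semantics use the full language. For a set $Y$ of literals, $\mathrm{rem}(Y)$ consists of the rules $\pi\in Q_i$ for which no $\sigma\in Q_j$ with $j>i$ has $H_\sigma\in\overline{H_\pi}$ and $B_\sigma\subseteq Y$.

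- **ERD.** Let $F(Y)$ be the set of heads of those $\pi\in\mathrm{rem}(J^*)\cup\mathrm{def}(J)$ such that $B_\pi\subseteq Y$ and no applicable rule in $\mathrm{rem}(Y)$ has its head in $\overline{H_\pi}$. Then $J$ is a model if $J^*=\bigcup_k F^k(\emptyset)$.
- **EWS.** Here $J$ is a model if literals can be given levels in $\mathbb N$, equal for $l$ and ${\sim}l$, so that:
  1. for every violated $\pi\in Q_i$ there is an applicable $\sigma\in Q_j$ with $j>i$ and $H_\sigma\in\overline{H_\pi}$ whose body literals have lower levels than all literals in $\overline{H_\pi}$;
  2. every $l\in J$ is the head of an applicable rule in $\mathrm{rem}(J^*)$ whose body literals have lower levels than $l$.

Slota, Baláž and Leite state that ERD and EWS coincide. This is not always so, and we therefore treat them separately.

**Example 2.3 (ERD and EWS differ).** Consider $\langle\{p.\},\{{\sim}p\leftarrow{\sim}\neg p.\}\rangle$ and $J=\emptyset$. The operator $F$ derives ${\sim}\neg p$ and then ${\sim}p$, so $J$ is an ERD-model. Under EWS, the violated fact $p.$ requires ${\sim}\neg p$ to have a lower level than $\neg p$, which is impossible.

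We use two principles in the form given in that paper.

**Causal rejection:** If a model of $\mathbf Q$ violates $\pi\in Q_i$, then some applicable $\sigma\in Q_j$ with $j>i$ has $H_\sigma\in\overline{H_\pi}$.

**Early recovery:** Let $P$ be a set of facts and $U$ a consistent set of facts. Suppose that, of any two conflicting facts in $P$, at least one conflicts with a fact in $U$. Then $\langle P,U\rangle$ has a model.

## 3 Definability by Transformations

**Definition 3.1 (Regular semantics).** A rule update semantics is *regular* if it has the six properties in Table 1.

*Table 1: Properties of regular semantics*

| Property | Statement |
|---|---|
| Generalisation of stable models | The models of $\langle P\rangle$ are the stable models of $P$. |
| Fact update | A sequence of consistent sets of facts has exactly one model. It consists of the objective literals that occur as a fact with no conflicting fact in a later component. |
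| Immunity to empty updates | Inserting an empty component does not change the models. |
| Restatement | If $\pi\in Q_i\cap Q_j$ and $i<j$, then deleting $\pi$ from $Q_i$ does not change the models. |
| Renaming | The semantics commutes with permutations of the atoms. |
| Splitting | If $X$ splits $\mathbf Q$, then $J$ is a model of $\mathbf Q$ if and only if $J_X$ is a model of $b_X(\mathbf Q)$ and $J\setminus J_X$ is a model of $e_X(\mathbf Q,J_X)$. |

A set $X$ of atoms *splits* $\mathbf Q$ if every rule whose head is over $X$ has its whole body over $X$. The DLP $b_X(\mathbf Q)$ retains exactly these rules, and $J_X$ is the part of $J$ over $X$. The DLP $e_X(\mathbf Q,J_X)$ retains those other rules whose body literals over $X$ are true in $J_X$, and deletes these literals from them. This is the splitting of Lifschitz and Turner (1994), studied for updates by Slota, Leite and Swift (2011).

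Restatement says that only the latest assertion of a rule counts. Together with immunity to empty updates, it implies the familiar properties of idempotence, absorption and augmentation.

The behaviours that we wish to define need not concern logic programs at all.

**Definition 3.2 (Update scheme).** Let $R$ be a finite set of *items* and $V$ a finite set of atoms. A *history* is a nonempty finite sequence of subsets of $R$. An *update scheme* $S$ assigns to every history $\mathbf P$ a set $[\![\mathbf P]\!]_S$ of subsets of $V$.

Items may be rules, formulas or ontology axioms. A rule update semantics restricted to finitely many rules is a scheme, once each $\neg p$ in its models is read as a new atom. Restatement and immunity to empty updates apply to schemes as stated.

**Definition 3.3 (Transformation).** A *transformation* $\tau$ consists of a program $\tau(x)$ for every item $x$, a program $C$, and two possibly empty finite sequences $\mathbf I$ and $\mathbf D$ of programs. Put $\tau(P)=\bigcup_{x\in P}\tau(x)$ and
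$$\tau(\langle P_i\rangle_{i<n})=\mathbf I\ \langle C\cup\tau(P_i)\rangle_{i<n}\ \mathbf D .$$
It *defines $S$ in $T$* if its programs are in the language of $T$ and, for every history $\mathbf P$,
$$[\![\mathbf P]\!]_S=\{J\cap V\mid J\in[\![\tau(\mathbf P)]\!]_T\}.$$

Both known transformations for strong negation have this form over a finite alphabet. The first keeps every rule and puts the rules ${\sim}\neg l\leftarrow l.$ into $C$. The second adds ${\sim}\neg l\leftarrow B.$ to each rule $l\leftarrow B$.

The following property, of a semantics or of a scheme, is the one that fails in Example 1.1.

**Serialisability:** $[\![\mathbf A\langle U\cup W\rangle\mathbf B]\!]\subseteq[\![\mathbf A\langle U,W\rangle\mathbf B]\!]$ for all $U,W$ and all possibly empty sequences $\mathbf A,\mathbf B$.

**Theorem 3.4 (Dichotomy).** *Let $T$ be a regular semantics and $S$ an update scheme that is immune to empty updates.*

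*(a) If $T$ is not serialisable, then $S$ is definable in $T$ if and only if $S$ satisfies restatement.*

*(b) If $T$ is serialisable, then $S$ is definable in $T$ if and only if $S$ satisfies restatement and is serialisable.*

In case (a) we call $T$ *expressively complete*. Any extension of such a semantics, by further connectives or new kinds of conflict, can be compiled back into it on each finite set of rules, provided that the extension satisfies restatement and immunity to empty updates.

**Example 3.5 (Belief change).** Let the items be propositional formulas. Assign to a history the classical models of its preferred subtheories (Brewka 1989), with later components preferred. Empty components and earlier copies of a formula have no effect, so this scheme is definable in every expressively complete semantics.

In contrast, apply Winslett's (1990) update operator repeatedly, starting from the state $\emptyset$. The history $\langle\{p\to q\},\{p\}\rangle$ yields only $\{p\}$, whereas $\langle\{p\},\{p\to q\},\{p\}\rangle$ also yields $\{p,q\}$. Restatement fails, so this scheme is definable in no regular semantics.

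Early recovery speaks only about facts, yet it determines the level of a regular semantics that respects causal rejection.

**Theorem 3.6.** *Let $T$ be a semantics for the full language that satisfies early recovery, causal rejection and fact update. Then its restriction to the three facts $p.$, $\neg p.$ and ${\sim}p.$ is not definable in any serialisable semantics. If $T$ is regular, then it is expressively complete.*

**Theorem 3.7.** *JU, UA, RD, ERD and EWS are regular and have polynomial-time model checking. UA and RD are serialisable. JU, ERD and EWS are expressively complete.*

Thus no choice of auxiliary atoms or rules can repair the two known transformations into RD. The theorem also shows that JU is strictly more expressive than RD. Our witness for JU uses its sensitivity to tautological updates, a defect that RD was designed to remove. For ERD and EWS the witness is Example 1.1.

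The obstacle disappears if an update may be replaced by two. For a body $B$, let $\hat B$ be $B$ together with ${\sim}\neg l$ for each objective literal $l\in B$. Define
$$P^-=\{{\sim}\neg H_\pi\leftarrow\hat B_\pi.\mid\pi\in P,\ H_\pi\text{ objective}\},\qquad P^+=\{H_\pi\leftarrow\hat B_\pi.\mid\pi\in P\}.$$

**Theorem 3.8.** *An interpretation is an ERD-model of $\langle P_i\rangle_{i<n}$ if and only if it is an RD-model of $\langle P_0^-,P_0^+,\dots,P_{n-1}^-,P_{n-1}^+\rangle$, where objective literals are read as atoms.*

## 4 The Size of Transformations

The final program in the proof of Theorem 3.4 may be very large, because $S$ is arbitrary. We first show that it is small whenever $S$ is in NP.

For this purpose, let the items be all bit strings, let histories have finite components, and let the visible atoms be $a_1,a_2,\dots$, with infinitely many other atoms available. A history is *$m$-bounded* if it contains at most $m$ distinct items, each of length at most $m$. The number of updates is not restricted. We assume that the models of an $m$-bounded history are subsets of $V_m=\{a_1,\dots,a_m\}$. For a regular semantics, this holds if $a_i$ is written with at least $i$ bits.

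Such a scheme is *polynomially definable* in $T$ if, for each $m$, a transformation $\tau_m$ defines it on the $m$-bounded histories with $V=V_m$, and the parts $C$, $\mathbf I$, $\mathbf D$ and $\tau_m(x)$ for $|x|\le m$ are computable in time polynomial in $m$.

**Theorem 4.1.** *Let $T$ be regular with model checking in NP, and let $S$ be a scheme as above that is immune to empty updates. Then $S$ is polynomially definable in $T$ if and only if model checking for $S$ is in NP, $S$ satisfies restatement, and $S$ is serialisable in case $T$ is.*

We now return to finite schemes and ask how many rules each item must contribute. The *width* of $\tau$ is $\max_x|\tau(x)|$. The sizes of $C$, $\mathbf I$ and $\mathbf D$ are not counted.

**Theorem 4.2.** *Consider the schemes with $N\ge2$ items that satisfy restatement and are immune to empty updates.*

*(a) Each is definable in ERD with width $O(\sqrt{N\log N})$, and some require width $\Omega(\sqrt N)$.*

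*(b) Each serialisable one is definable in RD and in UA with width $O(N)$.*

*(c) Some serialisable one requires width at least $N-1$ in RD and in UA, but is definable in ERD with width $O(\log N)$.*

The scheme in (c) is simple: $N$ facts cannot all hold, and when all have been asserted, the oldest is given up.

Finally, suppose that conflicts are declared by integrity constraints instead of being fixed by the syntax. Take as items the facts $p_i.$ and $q_j.$ and the constraints $\leftarrow p_i,q_j.$ for $1\le i,j\le n$. Consider the histories that assert the $2n$ facts one at a time and then a set of $n$ constraints with disjoint bodies. A scheme *resolves declared conflicts* if each such history has exactly one model, consisting of the more recent fact from each constraint.

**Theorem 4.3.** *If a transformation defines in ERD, RD or UA a scheme that resolves declared conflicts, then it maps some fact to $\Omega(\sqrt n)$ rules.*

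When atoms are named in binary, this bound is exponential in the length of the fact.

## 5 Concluding Remarks

Under the transformations of Definition 3.3, a regular semantics has one of two expressive powers, and serialisability decides which. This gives a precise answer to the question of whether strong negation needs direct support:

- If each update must remain one update, then strong negation with early recovery, causal rejection and fact update cannot be defined in RD.
- Once it is added, as in ERD or EWS, every finite scheme that satisfies restatement and immunity to empty updates becomes definable.
- If each update may become two, then ERD reduces to RD.

The completeness results rely on auxiliary atoms and on programs appended to the history. It would be useful to characterise what remains definable without them. Another question is which schemes have transformations of bounded width, as both of the classical transformations do.

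## A Proofs

For an item or rule $x$ occurring in a sequence, let $\lambda(x)$ be the index of the last component that contains it. The *normal form* of a sequence is obtained by keeping only last occurrences and then deleting empty components. It is $\langle\emptyset\rangle$ if nothing occurs. Under restatement and immunity to empty updates, a sequence has the same models as its normal form.

Under a regular semantics, the models of a DLP mention only atoms of that DLP. To see this, split along those atoms and note that $\langle\emptyset\rangle$ has the single model $\emptyset$.

We write $\bot\leftarrow B$ for the rule $f\leftarrow B,{\sim}f$, where the atom $f$ is used for nothing else.

### A.1 The Dichotomy

**Proof of Theorem 3.4.**

*Necessity.* Let $\tau$ define $S$ in $T$. Suppose $x\in P_i\cap P_j$ with $i<j$. Deleting $x$ from $P_i$ removes from $C\cup\tau(P_i)$ only rules that also lie in $C\cup\tau(P_j)$. So $S$ inherits restatement from $T$. Moreover,
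$$C\cup\tau(U\cup W)=(C\cup\tau(U))\cup(C\cup\tau(W)),$$
so $S$ is serialisable whenever $T$ is. This last implication uses no other assumption on $S$ or $T$.

For sufficiency, the final program will guess a history and one of its $S$-models. Small independent DLPs then compare the guess with the actual history.

*Step 1: Probes.* A *probe* is a tuple $(\mathbf A,U,W,\mathbf B,M)$ of two sequences, two programs and an interpretation $M$ over their atoms. It *accepts* $<$, $=$ or $>$ if $M$ is a $T$-model of, respectively,
$$\mathbf A\langle U,W\rangle\mathbf B,\qquad \mathbf A\langle U\cup W\rangle\mathbf B,\qquad \mathbf A\langle W,U\rangle\mathbf B. \tag{1}$$

The *strict probe* has empty $\mathbf A$ and $\mathbf B$, $U=\{{\sim}p.\}$, $W=\{p.\}$ and $M=\{p\}$. In the strong language, take $U=\{\neg p.\}$ instead. By fact update and generalisation of stable models, this probe accepts only $<$.

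In case (a), a failure of serialisability provides a *tie probe*, which accepts $=$ and does not accept $<$. We assume nothing about its behaviour on $>$. By renaming, copies of a probe on fresh atoms accept the same relations.

*Step 2: Records.* Let $m=\max(1,|R|)$, and give the items distinct binary codes of equal length. A *record* consists of a set $K\subseteq\{1,\dots,m\}$ of slots, distinct items $x_i$ and ranks $r_i\in\{1,\dots,m\}$ for $i\in K$, and a set
$$I\in[\![\mathbf H]\!]_S,\qquad\text{where }\mathbf H=\langle\{x_i\mid i\in K,\ r_i=h\}\rangle_{1\le h\le m}.$$
We encode a record by the following atoms:

- $u_i$, true when $i\in K$;
- atoms for the bits of the code of $x_i$, all false when $i\notin K$;
- $\mathit{lt}_{ij}$ and $\mathit{eq}_{ij}$ for $i\ne j$, true when $i,j\in K$ and $r_i<r_j$, respectively $r_i=r_j$;
- the atoms of $V$, true when they lie in $I$.

Let $[i{=}x]$ be the set of literals saying that $u_i$ holds and that slot $i$ contains the code of $x$.

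Choose a normal program $G$ whose stable models, restricted to the encoding atoms, are exactly the encodings of records. Such a program can be built from any Boolean circuit that recognises the encodings. It guesses each input $a$ by the rules $a\leftarrow{\sim}a'$ and $a'\leftarrow{\sim}a$, evaluates the gates by acyclic rules, and excludes a false output by an odd loop on a private atom.

*Step 3: The transformation.* For each ordered pair $i\ne j$, take a copy of the strict probe on fresh atoms, with *guard* $\mathit{lt}_{ij}$. In case (a), also take a copy of the tie probe on fresh atoms, with guard $\mathit{eq}_{ij}$. Write $i_\gamma$, $j_\gamma$ and $g_\gamma$ for the slots and the guard of a copy $\gamma$. Let $P[B]$ be the result of adding the literals $B$ to every body in $P$, and similarly for sequences.

With fresh atoms $o_i$ and $s_x$, let $\tau(x)$ consist of:

- $o_i\leftarrow[i{=}x]$ and $s_x\leftarrow[i{=}x]$, for every $i$;
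- $\bot\leftarrow{\sim}s_x$;
- $U_\gamma[\,g_\gamma,[i_\gamma{=}x]\,]$ and $W_\gamma[\,g_\gamma,[j_\gamma{=}x]\,]$, for every $\gamma$.

Put $C=\emptyset$, and let $\mathbf I$ be the concatenation of all $\mathbf A_\gamma[g_\gamma]$. Let $\mathbf D$ be the concatenation of all $\mathbf B_\gamma[g_\gamma]$, followed by one program consisting of:

- $G$;
- $\bot\leftarrow u_i,{\sim}o_i$, for every $i$;
- $\bot\leftarrow g_\gamma,{\sim}L$, for every $\gamma$ and every literal $L\in M_\gamma^*$ of the language of $T$ that is over an atom of $\gamma$.

*Step 4: The models of $\tau(\mathbf P)$.* Split along the encoding atoms and the other atoms of $G$. The bottom has normal form $\langle G\rangle$. Fix one of its stable models, and a record that it encodes.

In the reduced top, all copies with false guards have vanished. Call the others *active*. The active copies and the facts $o_i.$ and $s_x.$ have pairwise disjoint alphabets, so they can be split off one after another.

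By fact update, $o_i$ is true exactly when $i\in K$ and $x_i$ occurs in $\mathbf P$. Likewise, $s_x$ is true exactly when $x$ occurs in $\mathbf P$ and is one of the $x_i$.

An active copy for the slots $(i,j)$ begins with $\mathbf A_\gamma$ and ends with $\mathbf B_\gamma$, apart from empty components. In between, it has $U_\gamma$ wherever $x_i$ occurs and $W_\gamma$ wherever $x_j$ occurs. If both items occur, it therefore has the same normal form as the DLP in (1) that corresponds to the relation between $\lambda(x_i)$ and $\lambda(x_j)$.

After all these parts are split off, each remaining component is $\emptyset$ or $\{f\leftarrow{\sim}f.\}$. By passing to the normal form, we see that a model exists exactly when all of them are empty. The last group of constraints thus requires the chosen model of each active copy $\gamma$ to be $M_\gamma$. Consequently, the fixed stable model of $G$ extends to a $T$-model of $\tau(\mathbf P)$ if and only if:

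1. the items occurring in $\mathbf P$ are exactly the $x_i$ with $i\in K$;
2. $r_i<r_j$ implies $\lambda(x_i)<\lambda(x_j)$;
3. in case (a), $r_i=r_j$ implies $\lambda(x_i)=\lambda(x_j)$.

For condition 3, note that the tie probes for $(i,j)$ and $(j,i)$ are both active. Both accept equality, and otherwise one of them is faced with $<$.

*Step 5: Conclusion.* Suppose that a record meets these conditions. In case (a), $\mathbf P$ and $\mathbf H$ have the same normal form, so $I\in[\![\mathbf P]\!]_S$. In case (b), the normal form of $\mathbf P$ arises from that of $\mathbf H$ by repeatedly dividing a component into two, so $I\in[\![\mathbf P]\!]_S$ by serialisability of $S$.

Conversely, let $I\in[\![\mathbf P]\!]_S$. Place the items of $\mathbf P$ in any distinct slots, and rank them by their positions in the normal form of $\mathbf P$. Together with $I$, this is a record that meets the conditions. Hence $\tau$ defines $S$. ∎

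**Proof of Theorem 3.6.** By early recovery, $\langle\{p.,\neg p.\},\{{\sim}p.\}\rangle$ has a model $J$. No later rule conflicts with $\neg p.$, so $\neg p\in J$ by causal rejection. By fact update, the only model of $\langle\{\neg p.\},\{p.\},\{{\sim}p.\}\rangle$ is $\emptyset$. So the restriction of $T$ to the three facts is not serialisable. The first claim now follows from the necessity argument above, and the second from Theorem 3.4(a). ∎

**Proof of Theorem 4.1.** Each instance of restatement or serialisability concerns two histories that are $m$-bounded for a common $m$. So the necessity argument of Theorem 3.4 applies. To check $I\in[\![\mathbf P]\!]_S$ in NP, compute $\tau_m(\mathbf P)$ for the least suitable $m\ge1$. Then guess an interpretation $J$ over its atoms with $J\cap V_m=I$, and a certificate that $J$ is a $T$-model.

Conversely, use the construction of Theorem 3.4 with $m$ slots and codes of length $m+1$. These slots suffice in Step 5 for every $m$-bounded history. Being the encoding of a record is an NP property: one guesses the ranks and a certificate for $I\in[\![\mathbf H]\!]_S$. By the Cook–Levin construction, we can compute in time polynomial in $m$ a circuit that checks an encoding together with these guesses. Building $G$ from this circuit gives a program of polynomial size. There are $O(m^2)$ copies of at most two fixed probes, so all other parts are computable in polynomial time too. ∎

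### A.2 The Five Semantics

Fix a DLP $\mathbf Q$ and an interpretation $J$. For $Y\subseteq J^*$ and a literal $L$, let $t_Y(L)$ be the largest $i$ such that $Q_i$ has a rule with head $L$ and body contained in $Y$. Put $t_Y(L)=-\infty$ if there is no such rule. On a set of literals, $t_Y$ takes the maximum. We abbreviate $t_{J^*}$ to $t$, and write $a\prec b$ for "$a=-\infty$ or $a<b$".

**Lemma A.1.** *For each of the five semantics, let $\Gamma(Y)$ consist of the literals of $J^*$ that meet the condition below. Then $\Gamma$ is monotone, and $J$ is a model if and only if $J^*$ is the least fixed point of $\Gamma$.*

| | Condition for $l\in J$ | Condition for ${\sim}l\in J^*$ |
|---|---|---|
| JU | $t_Y(l)>-\infty$, $\ t_Y(l)\ge t({\sim}l)$ and $t(l)>t({\sim}l)$ | $t(l)\prec t({\sim}l)$ |
| UA | $t_Y(l)>-\infty$ | $t(l)\prec t(\neg l)$ |
| RD | $t_Y(l)>t({\sim}l)$ | $t(l)\prec t_Y({\sim}l)$ |
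| ERD | $t_Y(l)>t({\sim}l)$, $\ t_Y(l)\ge t(\neg l)$ and $t(\neg l)\prec t_Y(\overline{\neg l})$ | $t(l)\prec t_Y(\overline l)$ |
| EWS | as for ERD | as for ERD, and $t(\neg l)\prec t_Y(\overline{\neg l})$ if $\neg l\notin J$ |

*Proof.* Monotonicity holds because $t_Y$ grows with $Y$. As programs are finite, iteration from $\emptyset$ reaches the least fixed point in finitely many steps.

*JU.* No unrejected rule is violated exactly when $t(L)\prec t({\sim}L)$ for every $L\notin J^*$. An unrejected rule derives $l$ from $Y$ exactly when $t_Y(l)$ is finite and at least $t({\sim}l)$. Together these give the two conditions.

*UA.* Let $J$ be a model. Every violated rule is rejected, which gives the condition for default literals. The literals of $J$ are derivable from the unrejected rules, and hence from all rules.

Conversely, assume that the least fixed point is $J^*$. If $l\notin J$ and $t(l)$ is finite, then $t(l)<t(\neg l)$. This forces $\neg l\in J$, since otherwise the condition for ${\sim}\neg l$ would fail. We claim, by downward induction on components, that an applicable rule is rejected exactly when its head $l$ is not in $J$. If $l\notin J$, there is a later applicable rule with head $\neg l\in J$, and it is unrejected by induction. If $l\in J$, all later applicable rules with head $\neg l$ are rejected by induction. So no unrejected rule is violated, and no rule used to derive $J$ is rejected.

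*RD and ERD.* Let $F$ be the consequence operator in the definition. We first check that $\Gamma(Y)=F(Y)\cap J^*$. For RD, a rule in $Q_i$ with head $L$ is unrejected exactly when $i>t({\sim}L)$, and ${\sim}l$ is assumed exactly when $t(l)=-\infty$.

For ERD, a rule in $Q_i$ with head $L$ lies in $\mathrm{rem}(Y)$ exactly when $i\ge t_Y(\overline L)$. Hence $L\in J^*$ lies in $F(Y)$ exactly when:

- $L$ is a default literal, or $t_Y(L)$ is finite and at least $t(\overline L)$; and
- $t(L')\prec t_Y(\overline{L'})$ for all $L'\in\overline L$.

These are the tabulated conditions.

If the iterates of $F$ have union $J^*$, they therefore agree with those of $\Gamma$. Conversely, let $J^*$ be the least fixed point of $\Gamma$, and let $L\notin J^*$. The condition for ${\sim}L$ gives $t(L)\prec t(\overline L)$, so every applicable rule with head $L$ is rejected. Nor is $L$ a default assumption. For ERD this is immediate, and for RD it holds because every $l\in J$ has an applicable rule. Hence $F(J^*)\subseteq J^*$, and the iterates agree again.

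*EWS.* A choice of levels amounts to a function from $J^*$ to $\mathbb N$. Let $Y_L$ consist of the literals of $J^*$ of lower level than $L$. These sets are nested, and $Y_L=Y_{{\sim}L}$. Condition 1 of the definition therefore says that
$$t(L')\prec t_{Y_L}(\overline{L'})\qquad\text{for all }L'\notin J^*\text{ and }L\in\overline{L'}.$$
Attach each such requirement to whichever of $L$ and ${\sim}L$ lies in $J^*$. Together with condition 2, the requirements then say exactly that $L\in\Gamma(Y_L)$ for all $L\in J^*$. If such levels exist, induction on them shows that the least fixed point is $J^*$. For the converse, take as the level of a literal the stage at which it is derived. ∎

A *test on an atom $p$* consists of a rule $\pi$ and a set $O$ of rules, all with heads over $p$. A *strict* test requires $\lambda(\pi)>\lambda(\sigma)$ for all $\sigma\in O$. A *weak* test requires $\lambda(\pi)\ge\lambda(\sigma)$ for all $\sigma\in O$. We call $\pi$ the *witness* of the test.

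**Lemma A.2.** *Let $J$ be a model of $\mathbf Q$ under ERD, RD or UA. There is a set of tests passed by $\mathbf Q$, at most four on each atom, such that $J$ is a model of every DLP that has the same rules as $\mathbf Q$ and passes these tests. For RD and UA, there is at most one test on each atom, and it is strict.*

*Proof.* For $L\in J^*$, let $Y_L$ be the last iterate of $\Gamma$ that does not contain $L$. By induction on the stages, $J$ is a model of every DLP for which $L\in\Gamma(Y_L)$ still holds for all $L\in J^*$.

Whether a value $t_Y(L')$ is finite depends only on the set of rules. What remains of the condition for $L$ is a list of inequalities. Each says that some $t(L')$ is below, or at most, a finite value attained by a rule $\pi$ with head over the same atom. The inequality is preserved by the test whose witness is $\pi$ and whose set $O$ consists of the applicable rules with head $L'$.

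The set $J^*$ contains two literals over each atom, at most one of them objective. For ERD this gives at most $3+1$ tests. For RD, the literal ${\sim}\neg p$ needs no test, and the other literal needs at most one strict test. For UA, a test is needed only for an inequality $-\infty<t(l)<t(\neg l)$, and this cannot hold for both $l=p$ and $l=\neg p$. ∎

**Proof of Theorem 3.7.** Lemma A.1 gives polynomial-time model checking. Its conditions only compare values $t_Y(L)$, so renaming, restatement and immunity to empty updates follow at once.

For a single program, all values are $0$ or $-\infty$. The conditions then say that no rule is violated and that $J$ is derivable from the default literals of $J^*$. This is the definition of a stable model.

For a sequence of consistent sets of facts, $t_Y$ does not depend on $Y$ or $J$, and conflicting literals never have the same finite value. The conditions then hold for all of $J^*$ exactly when $J=\{l\mid t(l)>t(\overline l)\}$. This is fact update.

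Suppose that $X$ splits $\mathbf Q$. The conditions for literals over $X$ depend only on $b_X(\mathbf Q)$ and on the parts of $Y$ and $J$ over $X$. So the least fixed point contains all literals of $J^*$ over $X$ exactly when $J_X$ is a model of $b_X(\mathbf Q)$. Once $Y$ contains these literals, the values $t_Y$ and $t$ on the other literals are those computed for $e_X(\mathbf Q,J_X)$ and $J\setminus J_X$. This proves splitting.

Dividing a component into two preserves the set of rules and all strict inequalities between their last occurrences. By Lemma A.2, RD and UA are serialisable.

By Lemma A.1, $\{\neg p\}$ is a model of the first DLP in Example 1.1 under ERD and EWS, but not of the second. Under JU, $\{p\}$ is a model of $\langle\{p.,{\sim}p.\},\{p\leftarrow p.\}\rangle$ but not of $\langle\{p.\},\{{\sim}p.\},\{p\leftarrow p.\}\rangle$. So Theorem 3.4(a) applies to these three semantics. ∎

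**Proof of Theorem 3.8.** Fix $J$. Let $\Gamma$ and $t$ refer to ERD on the original DLP, and let $\Gamma'$ and $t'$ refer to RD on the new one. For $Y\subseteq J^*$, obtain $Y^\circ$ by deleting each objective literal $l$ with ${\sim}\neg l\notin Y$. Then $\hat B\subseteq Y$ if and only if $B\subseteq Y^\circ$. As $J$ is consistent, $Y^\circ=J^*$ if and only if $Y=J^*$.

The programs $P_i^-$ and $P_i^+$ have indices $2i$ and $2i+1$, so
$$t'_Y(l)=2t_{Y^\circ}(l)+1,\qquad t'_Y({\sim}l)=\max\{2t_{Y^\circ}({\sim}l)+1,\ 2t_{Y^\circ}(\neg l)\}.$$
Hence, for literals of $J^*$:

- ${\sim}l\in\Gamma'(Y)$ if and only if $t(l)\prec t_{Y^\circ}(\overline l)$;
- $l\in\Gamma'(Y)$ if and only if $t_{Y^\circ}(l)>t({\sim}l)$ and $t_{Y^\circ}(l)\ge t(\neg l)$.

The remaining ERD condition for $l$ is the condition for ${\sim}\neg l$. Thus $\Gamma(Y^\circ)=\Gamma'(Y)^\circ$. By induction, $\Gamma^k(\emptyset)=(\Gamma'^k(\emptyset))^\circ$ for all $k$. So one iteration reaches $J^*$ exactly when the other does. ∎

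### A.3 Width

An *$n$-connector of depth two* is a directed acyclic graph with $n$ inputs and $n$ outputs in which every input–output path has at most two edges, and every bijection from inputs to outputs is realised by vertex-disjoint paths. We use the following result of Pippenger and Yao (1982): the least number of edges in such a graph is $\Omega(n^{3/2})$ and $O(n^{3/2}\sqrt{\log n})$.

A *wiring* assigns to each item $x$ two finite sets $A(x)$ and $B(x)$ of auxiliary atoms, called *cells*. A *claim* $(X,q,E,I)$ consists of:

- a set $X\subseteq R$;
- a partial map $q$ from cells to $X\times X$ such that $q(c)=(x,y)$ implies $c\in A(x)\cap B(y)$;
- a subset $E$ of the domain of $q$;
- a set $I\subseteq V$.

The claim *fits* a history if $X$ is the set of items that occur in it and, whenever $q(c)=(x,y)$, we have $c\in E$ exactly when $\lambda(x)\ge\lambda(y)$.

**Lemma A.3.** *Let $\mathcal K$ be a set of claims such that, for every history $\mathbf P$, the $S$-models of $\mathbf P$ are exactly the sets $I$ of the claims in $\mathcal K$ that fit $\mathbf P$. Then $S$ is definable in ERD with $|\tau(x)|\le|A(x)|+|B(x)|+1$.*

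*Proof.* Encode a claim by atoms for membership in $X$, $E$ and $I$, using the atoms of $V$ for $I$. Add atoms $u_{c,x}$ and $v_{c,y}$, saying that $x$ is the first and $y$ the second entry of $q(c)$. As in the proof of Theorem 3.4, let a normal program $G$ generate the encodings of $\mathcal K$. Put
$$\tau(x)=\{s_x.\}\cup\{c\leftarrow u_{c,x}.\mid c\in A(x)\}\cup\{\neg c\leftarrow v_{c,x}.\mid c\in B(x)\}.$$
Let $C$ and $\mathbf I$ be empty. The single program in $\mathbf D$ contains $G$ and the fact ${\sim}\neg c.$ for every cell $c$. It also contains constraints requiring that $s_x$ hold exactly for $x\in X$ and that $c$ hold exactly for $c\in E$.

Split off $G$ and fix a claim. Each cell $c$ can then be split off as a sequence of facts. Put $\alpha=t(c)$ and $\beta=t(\neg c)$. If $q(c)=(x,y)$ and both items occur, these values are $\lambda(x)$ and $\lambda(y)$. If $q(c)$ is undefined, both are $-\infty$.

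Apply Lemma A.1. Because ${\sim}\neg c.$ comes last, the condition for $\neg c$ fails and the condition for ${\sim}\neg c$ holds. The condition for $c$ reduces to $\alpha>-\infty$ and $\alpha\ge\beta$. The condition for ${\sim}c$ is $\alpha\prec\beta$, which is its negation. So the cell has one model, and $c$ is true in it exactly when $\alpha$ is finite and at least $\beta$. Also, $s_x$ holds exactly when $x$ occurs. The constraints are therefore met exactly when the claim fits. ∎

**Lemma A.4.** *Let $S$ have distinct items $x_1,\dots,x_n,y_1,\dots,y_n$. Suppose that, for every permutation $\varphi$, some history*
$$\mathbf P_\varphi=\langle\{x_1\},\{y_{\varphi(1)}\},\dots,\{x_n\},\{y_{\varphi(n)}\},Z_\varphi\rangle$$
*has a model that is lost whenever one pair of components $\{x_i\},\{y_{\varphi(i)}\}$ is exchanged. Then every transformation defining $S$ in ERD, RD or UA maps one of these $2n$ items to $\Omega(\sqrt n)$ rules.*

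*Proof.* Let $h(x)$ be the set of atoms occurring in heads of $\tau(x)$. Fix $\varphi$, extend the given model to a model $J$ of $\tau(\mathbf P_\varphi)$, and take the tests of Lemma A.2.

Exchanging the $i$th pair preserves the set of rules but loses $J$. So it breaks a test, say on the atom $c_i$, by changing the comparison between its witness $\pi$ and some $\sigma\in O$. Both $\pi$ and $\sigma$ must have their last occurrences in the two exchanged components. In particular, neither lies in $C$, which occurs again with $Z_\varphi$.

If $c_i\notin h(x_i)$, then both rules lie in $\tau(y_{\varphi(i)})\setminus\tau(x_i)$. They move together and their comparison does not change, a contradiction. By symmetry, $c_i\in h(x_i)\cap h(y_{\varphi(i)})$. The last occurrence of the witness determines $i$, so different indices yield different tests. Hence each atom equals $c_i$ for at most four indices $i$.

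Form a graph with inputs $x_i$, outputs $y_j$, and four middle vertices for each atom occurring in $\tau$. Join each of the $2n$ items $x$ to the four vertices of every atom in $h(x)$. This graph does not depend on $\varphi$, and we have shown that it is an $n$-connector of depth two. If each of these items is mapped to at most $w$ rules, it has at most $8nw$ edges. So $w=\Omega(\sqrt n)$. ∎

**Proof of Theorem 4.2.**

*(a)* Take a $2N$-connector of depth two with $e=O(N^{3/2}\sqrt{\log N})$ edges. Keep the $N$ inputs and the $N$ outputs of least degree, each of which has degree at most $e/N$. Subdivide any edge that joins an input directly to an output. Name the kept inputs, and also the kept outputs, by the items.

Use the middle vertices of two disjoint copies of this graph as cells. Let $A(x)$ consist of the neighbours of input $x$ in both copies, and $B(x)$ of the neighbours of output $x$.

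Given a history $\mathbf P$, list its items as $x_1,\dots,x_k$ in nondecreasing order of $\lambda$. The pairs $(x_i,x_{i+1})$ form a partial bijection, so they can be assigned distinct cells of the first copy. The pairs $(x_{i+1},x_i)$ can likewise be assigned distinct cells of the second. Let $E$ record the outcomes of these comparisons in $\mathbf P$, and form one claim for each $I\in[\![\mathbf P]\!]_S$. These claims fit $\mathbf P$, and they fit only histories with the same normal form. Lemma A.3 gives width at most $4e/N+1$.

For the lower bound, let $n=\lfloor N/2\rfloor$ and $V=\emptyset$. Give a history the model $\emptyset$ if its normal form is $\langle\{x_1\},\{y_{\varphi(1)}\},\dots,\{x_n\},\{y_{\varphi(n)}\}\rangle$ for some $\varphi$, and no model otherwise. Lemma A.4 applies with $Z_\varphi=\emptyset$.

*(b)* In the proof of Theorem 3.4(b), admit only records in which slot $i$ is unused or holds the $i$th item. Step 5 is unaffected. In $\tau(x)$, we may then omit all rules that test for $x$ in another slot. This leaves $2(N-1)+3$ rules.

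*(c)* Let $R=V=\{p_1,\dots,p_N\}$, and define the scheme as follows.

- If some item does not occur, the only model is the set of items that do.
- If all occur and $\lambda(p_i)<\lambda(p_j)$ for all $j\ne i$, the only model is $V\setminus\{p_i\}$.
- Otherwise there is no model.

This scheme depends only on normal forms. It is serialisable because dividing a component preserves strict inequalities.

*Lower bound.* Let $\tau$ define the scheme in RD or UA. Take a model $J$ of
$$\tau(\langle\{p_1\},\{p_2,\dots,p_N\},\emptyset\rangle)$$
and the tests of Lemma A.2. Let the three translated components have indices $d$, $d+1$ and $d+2$. Rules of $C$ have their last occurrence at index $d+2$ or later.

Moving any $p_j$ with $j\ge2$ into the first component gives a history without models, so it breaks some test. The move changes $\lambda$ only by lowering it from $d+1$ to $d$, and only for rules that lie in $\tau(p_j)$ and in no other $\tau(p_i)$ with $i\ge2$. The witness of the broken test is such a rule, so it determines $j$.

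Since the test is strict and was passed before the move, some $\sigma\in O$ had $\lambda(\sigma)=d$. Thus $\sigma\in\tau(p_1)$. We obtain $N-1$ different tests, each on an atom occurring in a head of $\tau(p_1)$. There is at most one test on each atom, so $|\tau(p_1)|\ge N-1$.

*Upper bound.* Give the items distinct codes of length $b=\lceil\log_2N\rceil$. Take a cell $c_w$ for each bit string $w$ of length less than $b$, and one further cell $c_*$. Let $A(x)=B(x)$ consist of $c_*$ and the cells of the proper prefixes of the code of $x$.

For each $X\subsetneq R$, include the claim $(X,\emptyset,\emptyset,X)$. For each item $x_1$, enumerate the other items as $x_2,\dots,x_N$ in every possible way. For each enumeration, include a claim with $X=R$ and $I=V\setminus\{x_1\}$, defined as follows.

- Put $q(c_*)=(x_1,x_2)$ and $c_*\notin E$.
- For each $j\ge3$, choose $i$ with $2\le i<j$ so that the common prefix $w_j$ of the codes of $x_i$ and $x_j$ is as long as possible. Put $q(c_{w_j})=(x_j,x_i)$ and $c_{w_j}\in E$.

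The strings $w_j$ are distinct, so $q$ is well defined. Indeed, suppose that $w_j=w_{j'}=w$ with $j<j'$. Both $w0$ and $w1$ are prefixes of codes among $x_2,\dots,x_j$. Then $x_{j'}$ shares with one of these items a prefix longer than $w$, contrary to the choice of $w_{j'}$.

If such a claim fits a history, induction on $j$ gives $\lambda(x_j)\ge\lambda(x_2)>\lambda(x_1)$ for all $j\ge2$. So $x_1$ is the unique oldest item. Conversely, if all items occur and $x_1$ is the unique oldest, the enumeration in nondecreasing order of $\lambda$ gives a claim that fits. Lemma A.3 yields width at most $2b+3$. ∎

**Proof of Theorem 4.3.** Apply Lemma A.4 with $x_i=(p_i.)$, $y_j=(q_j.)$ and $Z_\varphi=\{\leftarrow p_i,q_{\varphi(i)}.\mid 1\le i\le n\}$. The history $\mathbf P_\varphi$ has the model $\{q_1,\dots,q_n\}$. After the $i$th pair is exchanged, the only model contains $p_i$ in place of $q_{\varphi(i)}$. ∎
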